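\documentclass{article}

\usepackage{amssymb,amsmath,amsthm,parskip}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Resource Allocation with Population Dynamics:\\ A Short Proof for Lipschitz Responses\\ and a Counterexample for Greedy Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Epperlein and Mare\v{c}ek [arXiv:1604.03458] state that, when a population of agents evolves as a Markov chain and the costs of resources have small Lipschitz constants, the broadcast signal and the congestion converge in distribution. We show that this is false as stated: their proof uses a Lipschitz bound on the agents' response, which their greedy agents violate. Assuming that bound in expectation only, together with ergodicity of the chain, we give a short and elementary proof of convergence. It needs no theory of iterated function systems, covers all the constants of the original argument, and removes its restriction on the smoothing parameters. The bound in expectation holds whenever each agent's scores carry independent errors with bounded densities.
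\end{abstract}

\section{Introduction}\label{sec:intro}

Information about a shared resource changes the demand for it. When a road authority reports that a route has been fast, drivers move to that route, and the next report is different. It is natural to ask whether such a feedback loop settles down, at least statistically.

Mare\v{c}ek et al.~\cite{MSY15,MSY16} studied this question for populations that are fixed or drawn afresh at each step. Epperlein and Mare\v{c}ek~\cite{EM} let the population follow a Markov chain and let the authority smooth past costs exponentially. Their main result \cite[Thm.~3]{EM} asserts that there are constants $\kappa_m'$ for which $1/\kappa_m'$-Lipschitz costs make the signal and the congestion profile converge in distribution. Their proof takes from~\cite{MSY16} the claim that the congestion profile is a Lipschitz function of the signal, derives a contraction in the $1$-norm, and concludes by the theorem of Barnsley, Elton, and Hardin~\cite{BEH} on recurrent iterated function systems.

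Our aim is a simpler proof. We cannot prove the statement as printed, because both it and the Lipschitz claim are false for the greedy agents of~\cite{EM}. We therefore make a weaker form of that claim an explicit assumption, and we spell out what is required of the chain. Under these assumptions we obtain the whole conclusion, for a range of parameters that contains the original one. The proof has two ingredients: a norm in which the smoothing parameters cancel, and the observation that a process which forgets its initial signal inherits the convergence of the finite chain that drives it.

Section~\ref{sec:mod} sets out the model, and Section~\ref{sec:conv} the two meanings of convergence in distribution that appear in~\cite{EM}. Section~\ref{sec:main} gives the proof for both, and verifies the Lipschitz assumption for agents with noisy scores. Section~\ref{sec:greedy} contains the counterexample, along with a restricted case in which greedy agents do converge. We discuss related work in Section~\ref{sec:related} and close with open questions.

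\section{The Model}\label{sec:mod}

We use the model of~\cite{EM}, except that we allow a general, possibly random, response of the agents.

\subsection{Resources}

At each time $t=1,2,\dotsc$, each of $N$ agents uses one of $M$ resources. The \emph{congestion profile} $n_t=(n_t^1,\dotsc,n_t^M)$ counts the users of each. Resource $m$ then costs $c_m(n_t^m)$, where $c_m:[0,N]\to\reals_+$ is continuous.

\subsection{Central Authority and Signalling Scheme}

The authority broadcasts a \emph{signal} $s_t=(u_t^1,v_t^1,\dotsc,u_t^M,v_t^M)$. Given $s_1\in\reals_+^{2M}$ and $q_1,q_2\in[0,1)$, it is updated by
\begin{equation}\label{eq:uv}
\begin{split}
u_{t+1}^m &= q_1u_t^m+(1-q_1)\,c_m(n_t^m),\\
v_{t+1}^m &= q_2v_t^m+(1-q_2)\abs{c_m(n_t^m)-u_t^m}.
\end{split}
\end{equation}
If $B$ bounds the costs and the entries of $s_1$, then $s_t$ stays in $X=[0,B]^{2M}$. Hence $z_t=(s_t,n_t)$ stays in the compact set $Z=X\times[0,N]^M$.

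\subsection{Agents and their Policies}

Each agent has a policy $\omega$ from a finite set $\Omega\subset[0,1]$ and gives resource $m$ the \emph{score} $\omega u_t^m+(1-\omega)v_t^m$. The agents of~\cite{EM} are \emph{greedy}: they choose a resource of least score.

A \emph{population} specifies how many agents have each policy. There are $K$ populations, and the index $j_t$ of the current one is a Markov chain on $\{1,\dotsc,K\}$ with transition matrix $P$. We write the response of the agents as
\[
n_t=F(s_t,j_t,\xi_t),
\]
where $F$ is measurable with values in $[0,N]^M$, and the $\xi_t$ are i.i.d.\ and independent of the chain. We call the response \emph{Lipschitz in expectation} if there are constants $\kappa_m>0$ such that, for all signals $x,y$ and all $j$ and $m$,
\begin{equation}\label{eq:L}\tag{L}
\E\abs{F^m(x,j,\xi_1)-F^m(y,j,\xi_1)}\le\kappa_mN\norm{x-y}_1 .
\end{equation}
When $F$ does not depend on $\xi$, this is inequality~(9) of~\cite{EM}, on which the proof there rests.

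\section{Convergence in Distribution}\label{sec:conv}

We say that $z_t$ \emph{converges in law} if its law converges weakly. We say that it \emph{converges in time average} if the empirical distribution $\frac1T\sum_{t\le T}\delta_{z_t}$ almost surely converges weakly to a non-random distribution. The first is the usual meaning of convergence in distribution. The second is the one described in \cite[Sec.~3]{EM}.

We use three textbook facts. Convergence in law needs only the first.
\begin{itemize}
\item[(F1)] Probability measures on $Z$ converge weakly if their integrals of each monomial converge, and the limits of these integrals determine the limit measure. (This follows from the theorems of Weierstrass and Riesz.)
\item[(F2)] If a finite Markov chain has a unique stationary distribution $\lambda$, then the fraction of time it spends in state $j$ tends to $\lambda_j$ almost surely.
\item[(F3)] The averages of a uniformly bounded sequence of martingale differences tend to $0$ almost surely.
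\end{itemize}

\section{The Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:L}, and let each $c_m$ be $L_m$-Lipschitz, where
\begin{equation}\label{eq:small}
\theta:=3N\sum_{m=1}^M L_m\kappa_m<1 .
\end{equation}
For instance, let $c_m$ be $1/\kappa_m'$-Lipschitz with $\kappa_m'=4MN\kappa_m$.
\begin{itemize}
\item[(a)] If the law of $j_t$ converges, as it does for irreducible aperiodic $P$, then $(s_t,n_t)$ converges in law.
\item[(b)] If $P$ has a unique stationary distribution, then $(s_t,n_t)$ converges in time average.
\end{itemize}
The limits do not depend on $s_1$, and they coincide when both parts apply.
\end{theorem}

\begin{proof}\ \\
\underline{Step 1:} \emph{The initial signal is forgotten.} Run the system from two signals in $X$ with the same $j_t$ and $\xi_t$, and write $\Delta$ for the difference between the runs. By~\eqref{eq:uv} and the triangle inequality,
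\begin{align*}
\frac{\abs{\Delta u_{t+1}^m}-\abs{\Delta u_t^m}}{1-q_1}&\le-\abs{\Delta u_t^m}+L_m\abs{\Delta n_t^m},\\
\frac{\abs{\Delta v_{t+1}^m}-\abs{\Delta v_t^m}}{1-q_2}&\le-\abs{\Delta v_t^m}+\abs{\Delta u_t^m}+L_m\abs{\Delta n_t^m}.
\end{align*}
Add twice the first line to the second and sum over $m$. In terms of the norm $\norm{s}_*=\sum_m\bigl(\frac{2\abs{u^m}}{1-q_1}+\frac{\abs{v^m}}{1-q_2}\bigr)$, the result is
\[
\norm{\Delta s_{t+1}}_*\le\norm{\Delta s_t}_*-\norm{\Delta s_t}_1+3\sum_mL_m\abs{\Delta n_t^m}.
\]
Since $\xi_t$ is independent of $j_t$ and the two current signals, \eqref{eq:L} gives $\E\abs{\Delta n_t^m}\le\kappa_mN\,\E\norm{\Delta s_t}_1$. Choose $A>1$ with $\norm{\cdot}_1\le\norm{\cdot}_*\le A\norm{\cdot}_1$, and put $\rho=1-(1-\theta)/A\in(0,1)$. Then
\[
\E\norm{\Delta s_{t+1}}_*\le\E\norm{\Delta s_t}_*-(1-\theta)\,\E\norm{\Delta s_t}_1\le\rho\,\E\norm{\Delta s_t}_* .
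\]
Hence, with $C=2MAB\,(1+N\sum_m\kappa_m)$,
\begin{equation}\label{eq:forget}
\E\norm{\Delta z_{k+1}}_1\le C\rho^k\qquad\text{for all }k\ge0 .
\end{equation}

\underline{Step 2:} \emph{Only the finite chain remains.} Let $f$ be a monomial, scaled so as to be $1$-Lipschitz on $Z$. Let $g_k(j)$ be the mean of $f(z_{k+1})$ for the run that starts from signal $0$ and population $j$. Conditionally on $\F_t=\sigma(j_1,\dotsc,j_t,\xi_1,\dotsc,\xi_{t-1})$, the process from time $t$ onwards is a run that starts from signal $s_t$ and population $j_t$. So \eqref{eq:forget} gives
\begin{equation}\label{eq:key}
\bigl\lvert\,\E[f(z_{t+k})\mid\F_t]-g_k(j_t)\bigr\rvert\le C\rho^k\qquad\text{for all }t,k .
\end{equation}
Let $\lambda$ be the limit law of $j_t$ in~(a) and the stationary distribution in~(b). Put $a_k=\sum_j\lambda_jg_k(j)$.

(a) As $t\to\infty$, we have $\E g_k(j_t)\to a_k$. By~\eqref{eq:key}, all limit points of the bounded sequence $\E f(z_t)$ lie within $C\rho^k$ of $a_k$. Since $k$ is arbitrary, $\E f(z_t)$ converges, and its limit is $\lim_ka_k$.

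(b) Fix $k$. The bounded variable $Y_t=f(z_{t+k})-\E[f(z_{t+k})\mid\F_t]$ is $\F_{t+k+1}$-measurable, so the $Y_t$ are martingale differences along each residue class of $t$ modulo $k+1$. Almost surely, the averages of $Y_t$ tend to $0$ by (F3), and those of $g_k(j_t)$ tend to $a_k$ by (F2). By~\eqref{eq:key}, all limit points of $\frac1T\sum_{t\le T}f(z_t)$ then lie within $C\rho^k$ of $a_k$. Since $k$ is arbitrary, these averages converge almost surely to $\lim_ka_k$.

There are countably many monomials, so (F1) gives both parts. The last claim holds because the $a_k$ do not involve $s_1$, and a limit law of $j_t$ is stationary.
\end{proof}

\begin{remark}\label{rem:const}
Condition (11) of~\cite{EM} can be written as
\[
N\sum_mL_m\kappa_m<\frac{\min\{1-q_2,\;q_2-q_1\}}{2(1-q_2)+(q_2-q_1)} .
\]
It requires $q_2>q_1$, and its right-hand side is at most $1/3$. It therefore implies~\eqref{eq:small}, which does not involve $q_1$ or $q_2$. For the values $q_1=0.45$ and $q_2=0.5$ simulated in~\cite{EM}, the threshold rises from $1/21$ to $1/3$.
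\end{remark}

Assumption \eqref{eq:L} can be met by integer-valued responses. Call the agents \emph{noisy} if agent $i$ adds an error $\xi_t^{i,m}$ to the score of resource $m$ before minimising, where $\xi_t^{i,1},\dotsc,\xi_t^{i,M}$ are independent and have densities bounded by a constant $D$. The errors may be arbitrarily small, at the price of a large $D$, and different agents may share them.

\begin{corollary}\label{cor:noisy}
For noisy agents, parts (a) and (b) of Theorem~\ref{thm:main} hold whenever the costs are $1/\kappa_m'$-Lipschitz with $\kappa_m'=4M^2ND$.
\end{corollary}

\begin{proof}
Suppose that agent $i$ chooses $m$ under exactly one of the signals $x$ and $y$, and chooses $l\ne m$ under the other. Then $\xi_1^{i,m}-\xi_1^{i,l}$ lies between the values at $x$ and at $y$ of the score of $l$ minus the score of $m$. These values differ by at most $\norm{x-y}_1$, and $\xi_1^{i,m}-\xi_1^{i,l}$ has a density bounded by $D$. Summing the probabilities over $l$ and $i$ gives \eqref{eq:L} with $\kappa_m=MD$.
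\end{proof}

\begin{remark}
The distance-based transition matrices of~\cite{EM} are positive, so they satisfy the conditions of both (a) and (b). The time-of-day matrices are irreducible, so they satisfy that of (b). Neither condition can be omitted. Take one agent with errors uniform on $[0,1]$, two resources with $c_1\equiv0$ and $c_2\equiv1$, and $s_1=(0,0,1,0)$. The signal is constant, and resource~$1$ is chosen with probability $1$ if $\omega=1$ and $1/2$ if $\omega=0$. If the two policies alternate deterministically, $n_t$ does not converge in law. If one of them is drawn at random and kept forever, $n_t$ does not converge in time average.
\end{remark}

\section{An Illustration: Greedy Agents}\label{sec:greedy}

Greedy agents violate \eqref{eq:L} whenever $M\ge2$. Let $x$ have zero entries for resource~$1$, let $y$ have zero entries for resource~$2$, and let all other entries be $\varepsilon$. Then $\norm{x-y}_1=4\varepsilon$, while the loads on resource~$1$ differ by $N$.

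Small Lipschitz constants alone cannot compensate for this, because scaling the costs and $s_1$ by a common positive factor changes no greedy decision. The following example refutes \cite[Thm.~3]{EM} in both senses of Section~\ref{sec:conv}.

\begin{theorem}\label{thm:counter}
Let $M=3$, $q_1=0.45$, and $q_2=0.5$. For any $N\ge1$ and $\varepsilon>0$, let
\[
c_1(n)=c_2(n)=c_3(n)=\varepsilon n/N,\qquad s_1=\varepsilon\,(0,\,0.2,\;\,0.1,\,0.1,\;\,0.2,\,0.3).
\]
Let the first population consist entirely of policy $1$ or entirely of policy $0$, with probability $1/2$ each. The other populations and $P$ are arbitrary. If the agents are greedy, then no ties occur, neither $s_t$ nor $n_t$ converges in law, and $s_t$ does not converge in time average.
\end{theorem}

\begin{proof}
By scaling, we may take $\varepsilon=1$. The pair $(u,v)\in[0,1]^2$ of a resource is updated by $U$ if all agents use the resource and by $I$ if none does, where
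\[
U(u,v)=\Bigl(0.45u+0.55,\ \frac{1+v-u}{2}\Bigr),\qquad I(u,v)=\Bigl(0.45u,\ \frac{u+v}{2}\Bigr).
\]
Consider the sets
\begin{gather*}
R_0=\{(u,v):0\le u\le0.2,\ u\le v<0.5\},\\
R_1=[0.55,0.64]\times[0.5,0.75],\qquad R_2=[0.24,0.29]\times[0.5,0.7],
\end{gather*}
whose closures are disjoint. Substitution gives $U(R_0)\subset R_1$ and
\begin{align*}
I(R_1)&\subset[0.2475,0.288]\times[0.525,0.695]\subset R_2,\\
I(R_2)&\subset[0.108,0.1305]\times[0.37,0.495]\subset R_0 .
\end{align*}
Every point of $R_0$ is strictly smaller in both coordinates than every point of $R_1\cup R_2$. So if each set holds the pair of one resource, all agents choose the resource in $R_0$, whatever their policies. The pairs then move along $R_0\to R_1\to R_2\to R_0$, and this repeats forever.

If the first population has policy $1$, it chooses resource~$1$. The pairs become $(0.55,0.6)$, $(0.045,0.1)$, $(0.09,0.25)$, so everybody next chooses resource~$2$, and $s_3\in R_2\times R_1\times R_0$.

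If it has policy $0$, it chooses resource~$2$. The pairs become $(0,0.1)$, $(0.595,0.5)$, $(0.09,0.25)$, so everybody next chooses resource~$1$, and $s_3\in R_1\times R_2\times R_0$.

In both cases, for $t\ge3$, the pair of resource~$3$ lies in $R_{t\bmod3}$, and $n_t^3$ equals $N$ if $3$ divides $t$ and $0$ otherwise. Thus neither $s_t$ nor $n_t$ converges in law. Moreover, $s_t$ remains in the cyclic shifts of $R_2\times R_1\times R_0$ in the first case and in those of $R_1\times R_2\times R_0$ in the second. These two unions have disjoint closures, so the empirical distributions have no non-random limit.
\end{proof}

\begin{remark}
The example also works from $s_1=0$, since $(0,0)\in R_0$ is fixed by $I$. If ties go to the lowest index, the agents follow the cycle $1,2,3$, and convergence in law fails. If ties are broken uniformly at random, as in~\cite{MSY16}, both cycles have positive probability, and convergence in time average fails.
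\end{remark}

Greedy agents do converge if one resource is cheapest when empty, policy $0$ is absent, and the Lipschitz constants may depend on these two margins.

\begin{proposition}\label{prop:greedy}
Let the agents be greedy, with $\omega_0=\min\Omega>0$. Suppose that $c_m(0)\ge c_1(0)+\gamma$ for all $m\ne1$, and that the costs are $L$-Lipschitz with $2LN<\omega_0\gamma$. Then $(s_t,n_t)$ converges to the same point along every sequence of populations.
\end{proposition}

\begin{proof}
The range of $c_m$ is an interval of length at most $LN$ that contains $c_m(0)$. By~\eqref{eq:uv}, the distance of $u_t^m$ from this interval tends to $0$, and hence $\limsup_tv_t^m\le LN$. For $m\ne1$, the score of $m$ minus the score of $1$ therefore has lower limit at least
\[
\omega(\gamma-2LN)-(1-\omega)LN\ge\omega_0\gamma-2LN>0 .
\]
So $n_t$ eventually equals $n=(N,0,\dotsc,0)$, and then $u_t^m\to c_m(n^m)$ and $v_t^m\to0$.
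\end{proof}

Neither margin can be dropped. The cycle in Theorem~\ref{thm:counter} occurs with $\Omega=\{1\}$ and equal costs. With $\Omega=\{0\}$ it occurs for any prescribed values $c_m(0)\ge0$, because adding the same constant to $c_m$ and $u_1^m$ leaves every $v_t^m$ unchanged.

\section{Related Work}\label{sec:related}

The closest work is~\cite{EM}, to which the model and the plan of proving a contraction are due. Step~1 is a reweighted form of the estimate made there. Step~2 replaces the appeal to~\cite{BEH}, whose theorem covers maps that contract only on logarithmic average, a generality that is not needed here.

The techniques we use are classical. Running two copies on the same randomness is basic to the theory of iterated random functions~\cite{DF}. Stenflo~\cite{St} proves ergodic theorems for i.i.d.\ iterations of measurable maps that contract on average, and Silvestrov and Stenflo~\cite{SS} treat regenerative driving sequences. The martingale argument for time averages goes back to Breiman~\cite{Br}, and weighted $1$-norms are a standard tool for positive linear systems.

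Random errors in scores are customary in route choice. Cantarella and Watling~\cite{CW} study stochastic day-to-day models with exponential smoothing, and Mare\v{c}ek et al.~\cite{MSY15} add noise to signals deliberately in order to desynchronise agents. The errors in Corollary~\ref{cor:noisy} follow that idea.

It is also known that greedy agents can oscillate between two routes under scalar signals \cite[App.~A]{MSY16}. Theorem~\ref{thm:counter} shows that a second broadcast value and a random heterogeneous population need not prevent such cycles. In a related feedback model, Fioravanti et al.~\cite[Sec.~4.2]{FMSSW} observe that their Lipschitz conditions fail for finite action sets, except in trivial cases. We know of no earlier counterexample to \cite[Thm.~3]{EM}. The faulty Lipschitz bound originates in \cite[eq.~(15)]{MSY16}; we make no claim about the theorem of that paper, which concerns a different signal.

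\section{Conclusions and Future Work}

We have re-examined the convergence theorem of~\cite{EM}, with the following results:
\begin{itemize}
\item An elementary proof of convergence under \eqref{eq:L}, the smallness condition~\eqref{eq:small}, and the conditions on the chain in Theorem~\ref{thm:main}, for all $q_1,q_2\in[0,1)$.
\item A proof that noisy agents satisfy \eqref{eq:L}.
\item A counterexample to the theorem as printed for greedy agents, and a convergence result for such agents under the additional conditions of Proposition~\ref{prop:greedy}.
\end{itemize}
We leave two questions about greedy agents open. Our counterexample has three resources, so it does not decide convergence in the two-resource examples simulated in~\cite{EM}. Nor does it decide whether the empirical distributions always converge when their limit is allowed to depend on the sample path.

\end{document}
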